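# Limits of Perturbation Type Categorization Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage defenses against multiple perturbations first predict the type of an attack, and then call a model specialized to that type. The theory behind them separates two fixed perturbation vectors on Gaussian data. In this work, we determine when two *arbitrary sets* of perturbations can be separated if the attacker sees both the input and the categorizer. Once the attacker is allowed a small tolerance, a single quantity, the focused width, decides the question up to dimension-free constants. Either a nearest-type rule in a suitable norm succeeds, or no categorizer does much better than guessing. This proves a stable form of a conjecture of Mendelson, Paouris and Vershynin, whose exact form is false. Without tolerance, we prove the conjectured bound up to a factor $d^{1/6}$ in dimension $d$. We then show that beyond the threshold, a categorizer can succeed only by memorizing its inputs. For $\ell_p$ and $\ell_q$ balls with $p<q$ that cross at $s$-sparse vectors, it needs $\Theta(d^{1-1/q}s^{1/q})$ bits per input, however small the perturbations are. Naming an attack can therefore cost polynomially more than withstanding it.

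## 1 INTRODUCTION

Models trained against one perturbation type usually remain vulnerable to others, and training against several types lowers the accuracy against each [Tramèr and Boneh, 2019]. Maini et al. [2022] proposed to split the problem. Their defense, PROTECTOR, predicts the type of the perturbation and routes the input to a matching specialist. They motivated it by asking whether perturbation types are separable. On a Gaussian task, they proved that the optimal $\ell_1$ and $\ell_\infty$ attacks on a fixed linear model are.

In that theorem, each type is a single vector. A real attacker chooses from a large set, and can use this freedom to imitate another type. A defender can respond with any statistic it likes, such as a Fourier spectrum, a histogram or a learned feature. This leaves two questions: *Which perturbation types remain separable when the attacker tries to disguise them? How large must a model be to separate the others?*

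For the first question, we give a threshold for arbitrary types, with no assumption of convexity or symmetry (Theorem 1). It is governed by the focused width of the set of differences between the types. When the width is small, distances in a single norm identify the type. When it is large, we construct two attacks, one of each type, whose outputs have nearly the same distribution. No statistic, however complicated, improves on distances by more than a constant factor in the size of the perturbations. The construction needs a tolerance, which can be any fixed fraction of the gap between the types. Some tolerance is necessary for a dimension-free result.

For the second question, we show that beyond the threshold a categorizer is reliable only on an exponentially small set of inputs (Theorem 2). For every pair of $\ell_p$ norms, we find the exponent and the resulting model size up to constants, with no tolerance (Theorem 3). Finally, we compare the parts of a two-stage defense on one task (Proposition 4). Per training example, the specialists need logarithmically many bits, an adequate router needs $\Theta(\sqrt d)$, and a correct categorizer needs $\Theta(d)$.

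## 2 RELATED WORK

**Defenses against multiple perturbation types.** Tramèr and Boneh [2019] gave a distribution on which $\ell_1$ and $\ell_\infty$ robustness exclude each other. Croce and Hein [2020] showed that the convex hull of the two balls contains a large $\ell_2$ ball. Maini et al. [2022] introduced perturbation categorization and analyzed it on one Gaussian task.

**Detection of adversarial examples.** Detection is the case in which one type is $\{0\}$. Many detectors have failed against adaptive attacks [Carlini and Wagner, 2017], and Tramèr [2022] related robust detection to robust classification. The work closest to ours is that of Mendelson et al. [2024]. They introduced the focused width and showed that it bounds from above the radius at which a perturbation of a Gaussian can be hidden. They proved a matching lower bound for highly symmetric sets, and conjectured one in general. Huang [2026] separated the two quantities. Part (a) of Theorem 1 is essentially their upper bound. Our contribution is the converse for all sets.

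**Sums of Gaussian vectors.** Hiding a perturbation amounts to writing it as a difference of two coupled Gaussians. Talagrand [1995] showed that two summands do not suffice in his convexity problem. Building on Song [2026] and van Handel [2025], Hua et al. [2026] proved that every sufficiently subgaussian vector is a sum of three. We start from their coupling, and show that the third summand can be made much smaller than the vector being represented.

**Model size and robustness.** Bubeck and Sellke [2021] derived lower bounds on the size of robust classifiers from isoperimetry. Proposition 4 adapts that idea. Theorems 2 and 3 are of a different kind, since their bounds do not decrease with the perturbation radius. The construction in Theorem 3 uses the "spherical cubes" of Kindler et al. [2008] and Alon and Klartag [2009].

## 3 SEPARABILITY UNDER ADAPTIVE ATTACKS

### 3.1 PROBLEM SETTING

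**Data distribution.** As in Theorem 1 of Maini et al. [2022], inputs come from one Gaussian class. After an affine change of variables, they follow the standard Gaussian measure $\gamma$ on $\mathbb R^d$. We write $G\sim\gamma$, and $|\cdot|$ for the Euclidean norm. Our lower bounds on the error also hold for any mixture of translates of $\gamma$, since they hold for each component. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

**Perturbation types.** Two types are disjoint nonempty compact sets $U_1,U_2\subset\mathbb R^d$. A categorizer is a Borel map $C_{adv}:\mathbb R^d\to\{1,2\}$. The inputs at which it recognizes every perturbation of type $j$ form the set

$$S_j=\{x:\ C_{adv}(x+u)=j\ \text{ for all } u\in U_j\}.$$

This is the complement of an analytic set, so it is measurable. The least error against an adaptive attacker is

$$P_e(U_1,U_2)=\inf_{C_{adv}}\Big[1-\tfrac12\gamma(S_1)-\tfrac12\gamma(S_2)\Big].$$

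A constant guess has error $1/2$. Every lower bound below rests on the fact that a point receives only one label:

$$x\in S_1,\ x'\in S_2\quad\Longrightarrow\quad x'-x\notin U_1-U_2. \tag{1}$$

**Focused width.** For a nonempty compact set $D$ with $0\notin D$, the focused width of Mendelson et al. [2024] can be written as

$$\omega(D)=\inf\big\{\mathbb E\|G\|:\ \|\cdot\| \text{ is a norm with } \|w\|\ge1 \text{ for all } w\in D\big\}.$$

We put $\omega=\omega(U_1-U_2)$. This is the size of the data relative to the gap between the types, measured in the most favorable norm. Scaling both types by $r$ divides it by $r$. We fix a norm $\|\cdot\|_*$ that is at least 1 on $U_1-U_2$ and has $\mathbb E\|G\|_*\le2\omega$. Its unit ball is $K_*$.

### 3.2 SEPARABILITY OF ARBITRARY PERTURBATIONS

**Theorem 1** (Separability threshold). *Let $U_1,U_2$ be any two perturbation types.*

*(a) If $\omega\le1/16$, predicting the nearest type in $\|\cdot\|_*$ gives*

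$$P_e\big(U_1+\tfrac14K_*,\ U_2+\tfrac14K_*\big)\le e^{-c/\omega^2}.$$

*(b) For every norm $\|\cdot\|$, with unit ball $K$, and every $\eta>0$,*

$$P_e(U_1+\eta K,\ U_2)\ \ge\ \frac12-\frac C\omega-\frac{C\,\mathbb E\|G\|}{\eta\,\omega^2}.$$

*In particular, $P_e(U_1+\eta K_*,U_2)\ge\frac12-\frac{C}{\eta\omega}$ for $0<\eta\le\frac14$.*

*(c) Without any tolerance,*

$$P_e(U_1,U_2)\ \ge\ \frac12-\frac C\omega-\frac{C\sqrt d}{\omega^3}.$$

Parts (a) and (b) both apply to the pair $(U_1+\eta K_*,U_2)$. Its error moves from nearly 0 to nearly $1/2$ as $\omega$ crosses a window that depends only on $\eta$. The result of Maini et al. [2022] is the case of two singletons, where $\omega=\sqrt{2/\pi}\,/|u_1-u_2|$.

We outline the proof. A minimax argument gives a random difference $W\in U_1-U_2$ that is subgaussian at scale $1/\omega$. We complete $W$ to a Gaussian by adding a centered noise $H$ whose law depends on $W$. Given $W$, this noise is the image of a Gaussian under a map whose derivative is within $O(\omega^{-2})$ of the identity, which gives (b). It is also symmetric up to third order. The same noise can therefore hide both $W/2$ and $-W/2$, which gives (c). The full proof is in Appendix B.

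**Consequence for detection.** Let $T$ be compact and symmetric, with $0\notin T$. Its detectability radius $r(T)$ is the supremum of the $r$ for which no Borel set $A$ has $\gamma(A)\ge0.9$ and $\gamma(A-rT)\le0.1$. The conjecture of Mendelson et al. [2024] is that $r(T)$ and $\omega(T)$ agree up to constants. Let $K_*$ be the ball chosen above for the types $T$ and $\{0\}$. Applying Theorem 1 to $rT$ and $\{0\}$ gives, for $0<\eta\le1/4$,

$$c\eta\,\omega(T)\ \le\ r(T+\eta K_*)\ \le\ C\,\omega(T),\qquad\quad r(T)\ \ge\ c\,d^{-1/6}\,\omega(T). \tag{2}$$

Also $\omega(T)\le\omega(T+\eta K_*)\le\frac83\omega(T)$. Thus every set has a slight enlargement, of comparable focused width, that satisfies the conjecture.

**The need for tolerance.** Exact types can have arithmetic signatures. For $T=\{\pm1\}^d$, Jensen's inequality gives $\omega(T)\ge\sqrt{2/\pi}$. The statistic $\sum_j\cos(\pi x_j/r)$ has mean $de^{-\pi^2/2r^2}$ and variance at most $d$, and every perturbation in $rT$ flips its sign. Hence $r(T)=O(1/\sqrt{\ln d})$. We claim no novelty for this kind of obstruction; see Talagrand [1995] and Huang [2026]. Theorem 1(b) shows that the advantage of any such signature is lost, up to a constant factor, under a small tolerance.

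## 4 THE SIZE OF A PERTURBATION CLASSIFIER

Theorem 1 concerns a categorizer that knows only the data distribution. A trained categorizer may also have memorized its inputs. We now ask how much it must store.

### 4.1 THE COST OF CATEGORIZATION

We call a categorizer *exact* at $x$ if $x\in S_1\cap S_2$. The *size* of a finite family of models is the logarithm of its cardinality. For a fixed architecture, the size is at most the number of bits in the weights.

Draw $x_1,\dots,x_n$ independently from $\gamma$. Let $B_n$ be the least size of a family that, with probability at least $1/2$, contains a categorizer exact at half or more of these points.

**Theorem 2** (Categorization requires memorization). *Let $\rho$ be the Euclidean distance between $U_1$ and $U_2$, and suppose $\eta\omega\ge12$. Enlarge each type to $\{u+v:\ u\in U_j,\ |v|\le\eta|u|\}$. For the enlarged types, every categorizer satisfies*

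$$\gamma(S_1\cap S_2)\le\exp\big(1-(\eta\omega\rho)^2/64\big),$$

*and $B_n\ge n\big((\eta\omega\rho)^2/128-3\big)$.*

The product $\omega\rho$ does not change when the types are rescaled, so the cost persists for arbitrarily small perturbations. Since $\gamma(S_1)+\gamma(S_2)\le1+\gamma(S_1\cap S_2)$, the advantage over guessing is also exponentially small in $(\eta\omega\rho)^2$. The proof, in Appendix C, bounds how much a perturbed input can reveal about its perturbation.

For $\ell_p$ attacks, we determine the cost up to constants. Fix $1\le p<q\le\infty$. Any two radii can be written as

$$\epsilon_p=a\,s^{1/p},\qquad \epsilon_q=a\,s^{1/q}.$$

The two balls then cross at vectors with $s$ entries of size $a$. Because the balls overlap, we ask the categorizer to recognize only the unambiguous perturbations:

$$U_1=\{\|u\|_p\le\epsilon_p,\ \|u\|_q\ge2\epsilon_q\},\qquad U_2=\{\|u\|_q\le\epsilon_q,\ \|u\|_p\ge2\epsilon_p\}. \tag{3}$$

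**Theorem 3** (Cost of separating $\ell_p$ perturbations). *There are constants $c,C>0$, depending only on $p$ and $q$, with the following property. Let $a\le c$ and $C\le s\le cd$, and put*

$$\beta=d^{1-1/q}s^{1/q}.$$

*For the types in (3), the supremum of $\gamma(S_1\cap S_2)$ over categorizers lies between $e^{-C\beta}$ and $e^{-c\beta}$. For all $n\le e^{cd}$,*

$$c\,n\beta\ \le\ B_n\ \le\ C\,n\beta .$$

Separating $\ell_\infty$ from any other $\ell_p$ norm thus takes a constant number of bits for every coordinate of every input. Separating $\ell_1$ from $\ell_2$ takes $\Theta(\sqrt d\,\epsilon_1/\epsilon_2)$ bits per input.

For the lower bound, we spread the set $S_1\cap S_2$ into a smooth density and run a Metropolis walk on random coordinates. If the set is too large, most steps are accepted, and the endpoints of the walk contradict (1). For the upper bound, we scatter convex cells that fit inside a cube but have small surface area. The details are in Appendix D.

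### 4.2 THE COST OF ROUTING

Maini et al. [2022] argue that a two-stage defense does not need an exact categorizer, because disguised attacks are weak. We now measure what this saves.

Draw $n$ positive and $n$ negative examples independently from $\gamma$. Let $\mathrm{acc}_p(f)$ be the fraction of them that $f$ classifies correctly throughout the $\ell_p$ ball of radius $\epsilon_p$. The accuracy of a family is the expected accuracy of its best member.

**Proposition 4** (Size of the router). *Every family $\mathcal F$ of size $B$ satisfies*

$$\mathbb E\max_{f\in\mathcal F}\big[\mathrm{acc}_1(f)+\mathrm{acc}_\infty(f)\big]\le1+\frac{B}{n\epsilon_1\epsilon_\infty}. \tag{4}$$

*Now fix a small constant $\epsilon_\infty$, let $\epsilon_1=\sqrt d$, and suppose that $d$ is large and $1\le\ln n\le d^{1/4}$. For each norm there is a family of specialists of size $O(n\ln n)$ with robust accuracy $0.99$. The least size of a family of routers that combines them with accuracy $0.9$ against the union is $\Theta(n\sqrt d)$.*

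The proof is in Appendix E. Together with Theorem 3, it gives three different costs at the same radii.

| Component | Size per example |
|---|---|
| $\ell_1$ or $\ell_\infty$ specialist | $O(\ln n)$ |
| Router that makes the pipeline robust | $\Theta(\sqrt d)$ |
| Exact perturbation classifier | $\Theta(d)$ |

Allowing the first stage to be imperfect saves a factor $\sqrt d$. Even so, the first stage holds almost all of the capacity of the pipeline.

## 5 CONCLUSION

We showed that, on Gaussian data and up to a small tolerance, the focused width decides whether two perturbation types can be separated. Whatever any categorizer can separate, a distance rule can also separate after a constant rescaling. Beyond this threshold, categorization requires memorization, and we found its cost for every pair of $\ell_p$ norms.

Three limitations remain. For types with no tolerance we do not have a sharp answer: the worst ratio $\omega(T)/r(T)$ lies between $c\sqrt{\ln d}$ and $Cd^{1/6}$. For general types, Theorem 2 gives only a lower bound on the size. Finally, natural images are not Gaussian. Our results suggest that a reliable categorizer for them must exploit directions in which the data vary less than the attack does.

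## A PRELIMINARIES

### A.1 KNOWN RESULTS

A random vector $X$ is *$\kappa$-subgaussian* if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{\kappa^2|\theta|^2/2}$ for all $\theta$. We write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. A density $e^{-\psi}$ is *$\alpha$-strongly log-concave* if $\nabla^2\psi\succeq\alpha I$. Such a density satisfies the Poincaré inequality $\operatorname{Var}f\le\alpha^{-1}\mathbb E|\nabla f|^2$. Besides standard Gaussian inequalities, we use four results.

**(F1)** There is a universal $L$ such that every $\kappa$-subgaussian $X$ satisfies $X\le_{cx}L\kappa G$ [van Handel, 2025; Song and Talagrand, 2026].

**(F2)** Let $X$ be finitely supported, with $X\le_{cx}G/2$. Then $X$ and $G$ can be coupled so that $\mathbb E[G\mid X]=X$ and, given $X$, the vector $G$ has a smooth 1-strongly log-concave density [Hua et al., 2026, Proposition 3.3].

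**(F3)** Suppose $\nabla^2\psi_0\preceq\alpha_0I$ and $\nabla^2\psi_1\succeq\alpha_1I$, with $\alpha_0,\alpha_1>0$. The Brenier map from $e^{-\psi_0}$ to $e^{-\psi_1}$, which is the gradient of a convex function, is $\sqrt{\alpha_0/\alpha_1}$-Lipschitz [Caffarelli, 2000; Chewi and Pooladian, 2022].

**(F4)** Let $R:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $Z,G$ be independent standard Gaussians. In every norm, $\mathbb E\|R(Z)-\mathbb ER(Z)\|\le\frac\pi2\mathbb E\|\nabla R(Z)G\|$ [Pisier, 1986].

### A.2 A SUBGAUSSIAN DIFFERENCE BETWEEN THE TYPES

The next lemma follows the minimax argument of Dadush et al. [2019].

**Lemma 5.** *There is a finitely supported random vector $W\in U_1-U_2$ with the following properties. Its mean $m$ has $|m|\le4/\omega$. For an independent fair sign $\xi$, the vector $\xi W$ is $(4/\omega)$-subgaussian. The vector $W-m$ is $(8/\omega)$-subgaussian.*

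*Proof.* For a probability measure $\pi$ on the unit sphere, put

$$\Phi(x)=\int e^{\langle\theta,x\rangle^2/4}\,d\pi(\theta).$$

This function is convex and even, with $\Phi\ge\Phi(0)=1$ and $\mathbb E\Phi(G)=\sqrt2$. Let $\|\cdot\|$ be the seminorm with unit ball $\{\Phi\le3/2\}$. By convexity, $\Phi(x)-1\ge\|x\|/2$ whenever $\|x\|\ge1$. Thus $\|x\|\le1+2(\Phi(x)-1)$ everywhere, and $\mathbb E\|G\|\le2\sqrt2-1<2$.

Allowing seminorms does not change the infimum that defines $\omega$, since we may add a small multiple of $|\cdot|$. The seminorm $\frac\omega2\|\cdot\|$ has Gaussian mean below $\omega$, so it is below 1 at some $w\in U_1-U_2$. For this $w$ we have $\Phi(\omega w/2)\le3/2$.

Such a $w$ exists for every $\pi$. The minimax theorem for continuous payoffs on compact sets therefore gives a random $W\in U_1-U_2$ with $\mathbb Ee^{\omega^2\langle\theta,W\rangle^2/16}\le3/2$ for all unit $\theta$. Rounding $W$ to a fine finite net of $U_1-U_2$ keeps this quantity at most 2. Consequently,

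$$\mathbb E\langle\theta,W\rangle^{2k}\le k!\,(16/\omega^2)^k\qquad(k\ge1).$$

The case $k=1$ gives $|m|\le4/\omega$. Since $(2k)!\ge2^k(k!)^2$, summing the Taylor series gives $\mathbb Ee^{\lambda\langle\theta,\xi W\rangle}\le e^{8\lambda^2/\omega^2}$.

Finally, let $W'$ be an independent copy of $W$. For every $\theta\in\mathbb R^d$, the Jensen and Cauchy–Schwarz inequalities give

$$\mathbb Ee^{\langle\theta,W-m\rangle}\le\mathbb Ee^{\langle\theta,\xi(W-W')\rangle}\le\mathbb Ee^{2\langle\theta,\xi W\rangle}.\qquad\square$$

### A.3 FROM MEASURE TO MODEL SIZE

**Lemma 6.** *If every categorizer has $\gamma(S_1\cap S_2)\le e^{-b}$, then $B_n\ge n(b/2-2)$.*

*Proof.* We may assume $b\ge0$. A fixed categorizer is exact at half or more of the points with probability at most $2^ne^{-bn/2}$. A successful family of size $B$ must therefore satisfy $e^B2^ne^{-bn/2}\ge1/2$. $\square$

## B SEPARABILITY THRESHOLD (THEOREM 1)

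We prove (a) in Appendix B.1. We construct the noise $H$ in Appendix B.2, and use it for (b) and (c) in Appendices B.3 and B.4.

### B.1 THE NEAREST-TYPE RULE

Let $z=x+u+v$, with $u\in U_j$, $\|v\|_*\le1/4$ and $\|x\|_*<1/4$. Then $z$ is at distance less than $1/2$ from $U_j$, and more than $1/2$ from the other type. The rule is therefore correct.

A norm is a supremum of linear functionals, and $\mathbb E|\langle\theta,G\rangle|=\sqrt{2/\pi}\,|\theta|$. Hence $\|\cdot\|_*$ has Euclidean Lipschitz constant at most $\sqrt{\pi/2}\cdot2\omega$. Its Gaussian mean is at most $1/8$. Gaussian concentration gives

$$\mathbb P(\|G\|_*\ge1/4)\le\exp\big(-1/(256\pi\omega^2)\big).$$

### B.2 COMPLETING THE DIFFERENCE TO A GAUSSIAN

Take $W$ and $m$ from Lemma 5. Suppose $Z\sim\gamma$ and $Z'\sim\mathcal N(m,I)$ are coupled in any way. The two laws are within $|m|$ in total variation. For any two types $V_1,V_2$, property (1) then gives

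$$1-2P_e(V_1,V_2)\ \le\ |m|+\mathbb P(Z'-Z\notin V_1-V_2). \tag{5}$$

It remains to construct good couplings.

Put $t=16L/\omega$ and $\bar t=\sqrt{1-t^2}$. We may assume $t\le1/2$, since otherwise (b) and (c) are vacuous for large $C$. Fix $\lambda\in\{1,\frac12\}$ and put $X=\lambda(W-m)/t$. By (F1), $X\le_{cx}G/2$. By (F2), we can write $G=X+\Xi$, where $\Xi$ is centered and 1-strongly log-concave given $W$.

Let $N$ be an independent standard Gaussian, and put $H=t\,\Xi+\bar tN$. Then

$$\lambda(W-m)+H=tG+\bar tN\ \sim\ \gamma. \tag{6}$$

Now condition on $W$. The vector $H$ is centered and has density $e^{-\psi}$, where

$$\psi(h)=\frac{|h|^2}{2\bar t^2}-\ln\mathbb E\exp\Big(\frac{t\langle h,\Xi\rangle}{\bar t^2}-\frac{t^2|\Xi|^2}{2\bar t^2}\Big)+\text{const}.$$

Let $\Sigma_h$ and $M_h$ be the covariance and the third central moment tensor of $\Xi$ given $H=h$. Differentiating,

$$\nabla^2\psi(h)=\bar t^{-2}I-t^2\bar t^{-4}\Sigma_h,\qquad \nabla^3\psi(h)=-(t/\bar t^2)^3M_h. \tag{7}$$

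Given $H=h$, the vector $\Xi$ is strongly log-concave with constant $1+t^2/\bar t^2=\bar t^{-2}$. Thus $0\preceq\Sigma_h\preceq\bar t^2I$, and

$$I\ \preceq\ \nabla^2\psi\ \preceq\ \bar t^{-2}I. \tag{8}$$

### B.3 THE ATTACK WITH TOLERANCE

Take $\lambda=1$. For each value of $W$, let $\tau_W$ be the Brenier map from $\gamma$ to $e^{-\psi}$. By (8) and (F3), $\tau_W$ is 1-Lipschitz and its inverse is $\bar t^{-1}$-Lipschitz. Its Jacobian is symmetric and positive, so its eigenvalues lie in $[\bar t,1]$.

The map $R_W(z)=\tau_W(z)-z$ therefore has $\|\nabla R_W\|_{op}\le1-\bar t\le t^2$. It has mean zero under $\gamma$, because $H$ is centered given $W$.

Draw $Z\sim\gamma$ independently of $W$, and put

$$Z'=W+\tau_W(Z)=Z+W+R_W(Z).$$

By (6), $Z'\sim\mathcal N(m,I)$.

If $\|A\|_{op}\le t^2$, then $t^2G$ has the law of $AG$ plus an independent centered Gaussian. Hence $\mathbb E\|AG\|\le t^2\mathbb E\|G\|$. By (F4),

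$$\mathbb E\|R_W(Z)\|\le\tfrac\pi2\,t^2\,\mathbb E\|G\|.$$

Whenever $\|R_W(Z)\|\le\eta$, we have $Z'-Z\in(U_1+\eta K)-U_2$. Markov's inequality and (5) now prove (b).

### B.4 THE ATTACK WITHOUT TOLERANCE

Take $\lambda=1/2$ and condition on $W$. We show that $H$ is close in law to $-H$.

**Third moments.** Let $\zeta$ be $\Xi$ minus its mean, under the conditional law given $H=h$. For a symmetric matrix $A$, the Poincaré inequality gives

$$\operatorname{Var}(\zeta^\top A\zeta)\le4\,\mathbb E|A\zeta|^2\le4\|A\|_{HS}^2.$$

Since $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2\le1$, it follows that $\mathbb E[\zeta_j\,\zeta^\top A\zeta]\le2\|A\|_{HS}$. Each of the $d$ slices of $M_h$ thus has Hilbert–Schmidt norm at most 2. By (7) and $\bar t^2\ge3/4$,

$$\|\nabla^3\psi\|_{HS}\le(4t/3)^3\cdot2\sqrt d\le5t^3\sqrt d.$$

**Comparison with a Gaussian.** Put $P=\mathbb E\nabla^2\psi(H)$, so that $P\succeq I$. Both $\nabla\psi(H)-PH$ and $\nabla^2\psi(H)-P$ have mean zero. We apply the Gaussian logarithmic Sobolev inequality, and then apply the Poincaré inequality for $H$ twice:

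$$2\,\mathrm{KL}\big(H\,\|\,\mathcal N(0,P^{-1})\big)\le\mathbb E|\nabla\psi(H)-PH|^2\le\mathbb E\|\nabla^2\psi(H)-P\|_{HS}^2\le\mathbb E\|\nabla^3\psi(H)\|_{HS}^2.$$

By Pinsker's inequality, $H$ is within $\frac52t^3\sqrt d$ of a symmetric law in total variation. Hence $H$ and $-H$ are within $5t^3\sqrt d$ of each other.

**The coupling.** Given $W$, choose $H'$ with the law of $-H$ so that $\mathbb P(H'\ne H\mid W)\le5t^3\sqrt d$. Put

$$Z=-\tfrac12(W-m)+H',\qquad Z'=m+\tfrac12(W-m)+H.$$

By (6) and the symmetry of $\gamma$, we have $Z\sim\gamma$ and $Z'\sim\mathcal N(m,I)$. When $H=H'$, the difference $Z'-Z$ equals $W\in U_1-U_2$. Inequality (5) gives (c). $\square$

## C CATEGORIZATION REQUIRES MEMORIZATION (THEOREM 2)

By inner regularity, it suffices to bound the measure of a compact set $S\subset S_1\cap S_2$. Write $\gamma(S)=e^{-b}>0$, and let $F$ be the Euclidean distance to $S$.

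**Differences between the types lead away from $S$.** Let $w=u_1-u_2$, with $u_j\in U_j$. Any $v$ with $|v|\le\eta|w|\le\eta(|u_1|+|u_2|)$ can be split between the two tolerances. So $w+v$ is a difference of the enlarged types, and by (1) it does not lie in $S-S$. Since $S-S$ is symmetric,

$$F(x\pm w)\ge\eta|w|\qquad\text{for all }x\in S,\ w\in U_1-U_2. \tag{9}$$

**Choosing a scale.** Let $\mu$ be the law of $\xi W$ from Lemma 5. It is $\kappa$-subgaussian with $\kappa=4/\omega$. For some integer $j\ge0$, the shell $\{r\le|w|<2r\}$ with $r=2^j\rho$ has $\mu$-measure at least $2^{-j-1}$. Let $V$ have the law $\mu$ conditioned on this shell. Note that $\mathbb EV=0$.

Independently, let $X$ have the law $\gamma$ conditioned on $S$. Put $Y_t=X+tV$ for $0\le t\le1$.

**The input reveals little about the perturbation.** For fixed $v$, the divergence of $X+tv$ from $\gamma$ is $b+t\langle\mathbb EX,v\rangle+t^2|v|^2/2$. Averaging over $v$ bounds the mutual information:

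$$I(V;Y_t)\le b+2r^2.$$

The expected divergence from $\mu$ of the law of $V$ given $Y_t$ is thus at most $b+2r^2+j+1$.

For any law $\nu$ with mean $m_\nu$, the Donsker–Varadhan inequality gives $\langle\theta,m_\nu\rangle\le\mathrm{KL}(\nu\|\mu)+\kappa^2|\theta|^2/2$. Optimizing over $\theta$ gives $|m_\nu|^2\le2\kappa^2\mathrm{KL}(\nu\|\mu)$, as in Russo and Zou [2020]. Therefore

$$\mathbb E\big|\mathbb E[V\mid Y_t]\big|^2\le2\kappa^2(b+2r^2+j+1). \tag{10}$$

**Combining the bounds.** The function $F$ is 1-Lipschitz and vanishes at $Y_0$. Each $Y_t$ has a density, so $F$ is almost surely differentiable at $Y_t$. By (9), Fubini's theorem and (10),

$$\eta r\le\mathbb EF(Y_1)=\int_0^1\mathbb E\big\langle\nabla F(Y_t),\mathbb E[V\mid Y_t]\big\rangle\,dt\le\kappa\sqrt{2(b+2r^2+j+1)}.$$

Put $b_0=(\eta\omega\rho)^2/64$. Since $\eta^2\omega^2\ge144$,

$$b\ge r^2\big(\eta^2\omega^2/32-2\big)-j-1\ge4^jb_0-j-1.$$

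If $b_0\ge1$, the right side is at least $b_0-1$. If $b_0<1$, then $b\ge b_0-1$ holds trivially. Lemma 6 gives the bound on $B_n$. $\square$

## D COST OF SEPARATING $\ell_p$ PERTURBATIONS (THEOREM 3)

Constants in this appendix depend on $p$ and $q$. Put $\Delta=1/p-1/q$, so that $\epsilon_p=\epsilon_qs^\Delta$. Let $q'<\infty$ be the conjugate exponent of $q$. Let $K_p$ and $K_q$ be the two balls.

### D.1 LOWER BOUND

**Sparse and dense vectors.** Put $A=16^{1/\Delta}$ and

$$s_1=\lfloor s/A\rfloor,\quad a_1=4\epsilon_qs_1^{-1/q},\qquad s_2=\lceil2As\rceil,\quad a_2=\tfrac12\epsilon_qs_2^{-1/q}.$$

The assumptions ensure that $s_1\ge1$, $s_1+s_2\le d$ and $a_2\le a_1\le Ca$.

Suppose $u$ has between $s_1/2$ and $s_1$ nonzero entries, all equal to $\pm a_1$. Then $\|u\|_q\ge2\epsilon_q$ and $\|u\|_p\le4\epsilon_qs_1^\Delta\le\epsilon_p$. So $u\in U_1$.

Suppose $u'$ has $k\in[s_2/2,s_2]$ nonzero entries, all equal to $\pm a_2$. Then $\epsilon_q/4\le\|u'\|_q\le\epsilon_q/2$. If $\|v\|_q\le\epsilon_q/8$, Hölder's inequality on the support of $u'$ gives

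$$\|u'+v\|_p\ge k^\Delta\big(\|u'\|_q-\|v\|_q\big)\ge(As)^\Delta\epsilon_q/8=2\epsilon_p.$$

Also $\|u'+v\|_q\le\epsilon_q$. So $u'+v\in U_2$.

**A smooth density near the set.** Let $S\subset S_1\cap S_2$ be compact, with $\gamma(S)=e^{-b}$. Suppose for contradiction that $b\le c_0\beta$, where $c_0\le1$ is a small constant. In particular, $b\le d$.

Let $F$ be the $\ell_q$ distance to $S$, and put $\lambda=16(b+3)/\epsilon_q$. Let $\nu$ be the probability measure proportional to $e^{-\lambda F}\gamma$, and let $f$ be its Lebesgue density. The normalizing constant is at least $e^{-b}$. Hence

$$\nu(F>\epsilon_q/16)\le e^{-3}<\tfrac1{20},\qquad \mathbb E_\nu\|x\|_1\le b+\ln\mathbb Ee^{\|G\|_1}\le3d,$$

where the second bound uses the Donsker–Varadhan inequality.

Almost everywhere, $|\partial_jf|\le(\lambda|\partial_jF|+|x_j|)f$ and $\|\nabla F\|_1\le d^{1/q}\|\nabla F\|_{q'}\le d^{1/q}$. It follows that

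$$\delta:=\frac{a_1}d\sum_{j=1}^d\int|\partial_jf|\ \le\ a_1\big(\lambda d^{1/q-1}+3\big)\ \le\ C\Big(\frac{b+3}\beta+a\Big).$$

Since $\beta\ge s$, we have $\delta\le1/10$ once $c_0$ and $a$ are small and $s$ is large.

**The walk.** Start from $X\sim\nu$, and independently choose a uniformly random sequence of $s_1+s_2$ distinct coordinates. Visit them in order. At each one, propose a step along that coordinate with a fair random sign. The first $s_1$ steps have length $a_1$, and the others have length $a_2$. Accept a move from $x$ to $y$ with probability $\min\{1,f(y)/f(x)\}$.

Given the coordinates, each step preserves $\nu$. The endpoint $X'$ therefore has law $\nu$. A step along coordinate $j$ is rejected with probability at most $a_1\int|\partial_jf|$. Averaging over the random coordinate, each step is rejected with probability at most $\delta$.

By Markov's inequality, each group loses more than half of its steps with probability at most $2\delta$. Since $4\delta+\frac2{20}<1$, there is an outcome in which neither group does so, and both $X$ and $X'$ are within $\ell_q$ distance $\epsilon_q/16$ of $S$.

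In this outcome, $X'-X=u-u'$ with $u$ and $u'$ as above. The nearest points $x,x'\in S$ satisfy $x'-x=u-(u'+v)$ with $\|v\|_q\le\epsilon_q/8$. Thus $x'-x\in U_1-U_2$, which contradicts (1). Hence $\gamma(S_1\cap S_2)\le e^{-c_0\beta}$, and Lemma 6 gives $B_n\ge cn\beta$.

### D.2 UPPER BOUND

**Two facts about the balls.** For $u\in K_p$ and $0\le a'\le a$, taking minima coordinatewise,

$$\big\|\min(a',|u|)\big\|_q\le(a')^{1-p/q}\epsilon_p^{p/q}\le\epsilon_q. \tag{11}$$

The last inequality is strict if $a'<a$.

First, suppose $u\in K_p$ and $u'\in K_q$ satisfy $\|u-u'\|_\infty=a'<a$. Then $|u_j|\le|u'_j|+\min(a',|u_j|)$, so $\|u\|_q<2\epsilon_q$. Therefore

$$\|u-u'\|_\infty\ge a\qquad\text{for all }u\in U_1,\ u'\in K_q. \tag{12}$$

Second, round the coordinates of $u\in K_p$ toward zero to multiples of $a$. By (11), the remainder lies in $K_q$. The rounded vector is $az$, where $z$ is an integer vector with $\|z\|_1\le\|z\|_p^p\le s$. There are at most $(3ed/s)^s$ such vectors. This is at most $e^{C\beta}$, because $\beta=s(d/s)^{1/q'}$. So $K_p$ is covered by $e^{C\beta}$ translates of $K_q$.

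**A cell with small surface area.** Let $g(y)=\exp(-1/(1-4y^2))$ for $|y|<1/2$, and let $g=0$ elsewhere. Put $f(x)=\prod_jg(x_j/a)$. The function $g'/g$ has finite moments under the density proportional to $g$. Jensen's inequality thus gives

$$\int\|\nabla f\|_{q'}\le\frac{Cd^{1/q'}}a\int f.$$

The function $f$ is even and log-concave. Its superlevel sets at heights in $(0,\max f)$ are therefore symmetric convex bodies inside $(-a/2,a/2)^d$. By the coarea formula, one of them, $Q$, with outer unit normal $\mathbf n$, satisfies

$$\frac{d}{dr}\Big|_{r=0^+}\operatorname{vol}(Q+rK_q)=\epsilon_q\int_{\partial Q}\|\mathbf n\|_{q'}\le C\beta\operatorname{vol}(Q).$$

By the Brunn–Minkowski inequality, $\ln\operatorname{vol}(Q+rK_q)$ is concave in $r$. Hence $\operatorname{vol}(Q+2K_q)\le e^{C\beta}\operatorname{vol}(Q)$. Put $Q^+=Q+K_p+K_q$. Using the covering of $K_p$,

$$\operatorname{vol}(Q^+)\le e^{C\beta}\operatorname{vol}(Q).$$

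**The categorizer.** Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $1/\operatorname{vol}(Q^+)$. Predict type 2 on $\Pi+Q+K_q$, and type 1 elsewhere.

Call $x$ *isolated* if $x+Q^+$ contains exactly one point $y$ of $\Pi$, and $y\in x+Q$. For each $x$, this has probability

$$e^{-1}\operatorname{vol}(Q)/\operatorname{vol}(Q^+)\ge e^{-C\beta}.$$

The categorizer is exact at every isolated $x$. Indeed, $x+U_2\subset y+Q+K_q$. Suppose also that $x+u\in y'+Q+K_q$ for some $u\in U_1$ and $y'\in\Pi$. Then $y'\in x+Q^+$, so $y'=y$. This gives $u\in2Q+K_q$, which contradicts (12). Averaging over $x\sim\gamma$, some realization of $\Pi$ has $\gamma(S_1\cap S_2)\ge e^{-C\beta}$.

**Fitting $n$ points.** The set $Q^+$ lies in the $\ell_1$ ball of radius $\frac52ad$, which is at most $d/4$ when $a\le1/10$. For $i\ne j$, Gaussian concentration gives $\mathbb P(\|x_i-x_j\|_1\le d/2)\le e^{-0.09d}$. For $n\le e^{cd}$, the sets $x_i+Q^+$ are therefore disjoint with probability at least $0.9$.

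In that case, the $n$ isolation events are independent. They all occur with probability at least $e^{-Cn\beta}$. A family built from $\lceil3e^{Cn\beta}\rceil$ independent copies of $\Pi$ thus contains a categorizer exact at all $n$ points with probability at least $0.9(1-e^{-3})>1/2$. Fixing a good realization of the family gives $B_n\le Cn\beta$. $\square$

## E SIZE OF THE ROUTER (PROPOSITION 4)

**Lower bound.** We have $\sum_j(|w_j|-\epsilon_\infty)_+\le|w|^2/(4\epsilon_\infty)$. Every $w$ with $|w|^2\le4\epsilon_1\epsilon_\infty$ is therefore a sum of an allowed $\ell_1$ perturbation and an allowed $\ell_\infty$ perturbation.

Write $x_i^+,x_i^-$ for the examples, and $\hat f$ for the maximizer in (4). The examples are independent, so

$$\sum_i\big[I(x_i^+;\hat f)+I(x_i^-;\hat f)\big]\le B.$$

Given $\hat f$, let $(X_i,X_i')$ be an optimal quadratic coupling of the conditional laws of $x_i^+$ and $x_i^-$. The transport inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ of Talagrand [1996], together with the triangle inequality, gives

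$$\sum_i\mathbb E|X_i-X_i'|^2\le4B.$$

Suppose $|X_i-X_i'|^2\le4\epsilon_1\epsilon_\infty$. Then the $\ell_1$ ball around either point meets the $\ell_\infty$ ball around the other. At most two of the four balls are then classified correctly throughout. The left side of (4) is therefore at most

$$1+\frac1n\sum_i\mathbb P\big(|X_i-X_i'|^2>4\epsilon_1\epsilon_\infty\big).$$

Markov's inequality gives (4).

**A small robust classifier.** Take $k$ disjoint blocks of $h$ coordinates. Let $\phi(x)\in\mathbb R^k$ be the vector of block sums divided by $\sqrt h$. Store the signs $\sigma_i=\operatorname{sign}\phi(x_i^+)$, which takes $nk$ bits. Predict positive at $z$ when $\max_i\langle\sigma_i,\phi(z)\rangle\ge k/3$.

By Gaussian concentration, a positive example has score above $k/2$ except with probability $e^{-k/72}$. A negative example has all its scores below $k/6$ except with probability $ne^{-k/72}$. Both probabilities are at most $0.01$ when $k\ge k_0:=\lceil72\ln(100n)\rceil$.

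A perturbation $u$ changes each score by at most $\min\{\|u\|_1/\sqrt h,\ k\sqrt h\,\|u\|_\infty\}$. Assume $\epsilon_\infty\le1/6$. The change is then at most $k/6$ in each of the following cases:

- for the $\ell_\infty$ ball, with $h=1$ and $k=k_0$;
- for the $\ell_1$ ball, with $h=\lfloor d/k_0\rfloor$ and $k=k_0$;
- for both balls, with $h=1$ and $k=\lceil6\sqrt d\rceil\ge k_0$.

The first two cases are the specialists.

**The router.** Store all three classifiers, and route to a specialist that agrees with the third whenever there is one. This router has size $O(n\sqrt d)$. Suppose all three classifiers are robust at an example, each against its own attacks. Under an attack of either type, the third classifier and the matching specialist are both correct, and so is the pipeline. Its accuracy is therefore at least $0.97$.

Conversely, the size of a pipeline is at most the sum of the sizes of its parts. Accuracy $0.9$ against the union makes the left side of (4) at least $1.8$. The router must then have size at least

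$$0.8\,n\epsilon_\infty\sqrt d-O(n\ln n)=\Omega(n\sqrt d).\qquad\square$$
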